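# SMALL CONVEX CONSTRAINTS, CONES OF MATRICES, AND THE SIZE OF CONVEX RELAXATIONS OF NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a compact set of dimension $n$ described by finitely many quadratic inequalities. We ask how many convex constraints are needed to describe a convex set that contains $F$ and lies within distance $\epsilon$ of its convex hull. Here $F$ is fixed, $\epsilon\to0$, and auxiliary variables and linear equations are free. When $F$ consists of the vectors of monomials of degree at most $d$ over a box or a ball in $R^n$, we prove the following.

(a) If $d\ge2$ and each constraint is an *arbitrary* convex condition on at most $k$ affine functions, or a linear matrix inequality (LMI) of order at most $k+1$, then $\Omega(\epsilon^{7-(n-3k)/2})$ constraints are needed.

(b) If $d\ge4$ and the constraints are LMIs of arbitrary orders $r_i$, then $\sum_ir_i^4=\Omega(\epsilon^{8-n/4})$.

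For every $F$, a grid gives a relaxation with $O(\epsilon^{-n/2})$ linear inequalities, and we construct one with $O(\epsilon^{-n/4})$ LMIs of order at most $n+1$. Thus, in the worst case and up to additive terms in the exponent that do not depend on $n$, convex constraints on a bounded number of affine functions cannot improve on a grid, LMIs of order $n+1$ halve the exponent, and no larger fixed order reduces it further.

**Key words.** nonconvex quadratic optimization, convex relaxation, semidefinite programming, extended formulation, convergence rate

**AMS subject classifications.** 52A27, 90C05, 90C22, 90C25, 90C26

## 1. Introduction.

Suppose that linear functions are to be maximized over a compact, possibly nonconvex set $F\subset R^N$:

$$\text{maximize } c^Tx\quad\text{subject to } x\in F. \tag{1.1}$$

Let c.hull$(F)$ denote the convex hull of $F$ and $\mathbb B$ the unit ball. We replace $F$ by a convex set $C$ with

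$$F\subseteq C\subseteq \text{c.hull}(F)+\epsilon\mathbb B. \tag{1.2}$$

For every unit vector $c$, the maximum over $C$ then overestimates the value of (1.1) by at most $\epsilon$.

Kojima and Tunçel [12] proved that, when $F$ is described by quadratic inequalities, such a set can be reached by repeating a semidefinite programming (SDP) relaxation of fixed matrix order, or even a linear programming (LP) relaxation. They ended with two questions. On which sets is the SDP method substantially better than the LP method? Which invariants of the input govern the rate of convergence? Iteration bounds appear in [11] and finite variants in [13]. One iteration, however, may add very many constraints.

This paper takes up both questions with the *number of constraints* as the measure of work. We do not fix a method. Every finite description of a set satisfying (1.2) is admitted, with any number of auxiliary variables.

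Auxiliary variables are what makes the problem difficult. A polygon needs about $\epsilon^{-1/2}$ sides to approximate a disc, but Ben-Tal and Nemirovski [2] showed that $O(\log(1/\epsilon))$ linear inequalities suffice in a larger space. One might hope for a similar saving on every $F$, perhaps by using second-order cones, exponential cones, small LMIs, or some building block not yet invented. We show that no building blocks of bounded dimension achieve this, even if they are designed for the given $F$ and $\epsilon$.

Call a convex condition on $k$ affine functions a constraint of *arity* $k$. For sets $F$ of dimension $n$, our bounds on the number of constraints are as follows, up to factors independent of $\epsilon$.

| Constraints allowed | Sufficient for every $F$ | Necessary for some $F$ |
|---|---|---|
| linear inequalities | $\epsilon^{-n/2}$ | $\epsilon^{-n/2+7}$ |
| all convex constraints of arity $\le k$, $k\ge1$ | $\epsilon^{-n/2}$ | $\epsilon^{-n/2+3k/2+7}$ |
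| LMIs of order $\le k+1$, $k\le n$ | $\epsilon^{-n/2+k/4}$ | $\epsilon^{-n/2+3k/2+7}$ |
| LMIs of order $\le r$, fixed $r\ge n+1$ | $\epsilon^{-n/4}$ | $\epsilon^{-n/4+8}$ |

The closest earlier results concern exact representations. Fawzi [5] showed that the $3\times3$ positive semidefinite cone has no second-order cone representation. Averkov [1] showed that a positive semidefinite cone cannot be represented by finitely many smaller ones. Saunderson [21] extended such obstructions to cones whose chains of faces are short, which include all cones of small dimension. Scheiderer [22] found convex hulls of semialgebraic sets with no SDP representation at all; see also [7]. These theorems give no rate of approximation.

A second group of results gives bounds that grow with the dimension. See [3, 6, 23] for approximations of spectrahedra by linear inequalities or small LMIs, and [9, 16, 25] for SDP formulations. Fourth-order convergence of particular SDP hierarchies, whose matrices grow as $\epsilon\to0$, is discussed in [26]. We know of no published work that determines the exponents in the table.

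We use several known ideas. The passage from a formulation to a factorization is due to Yannakakis [24] and to Gouveia, Parrilo, and Thomas [10]. Lemma 5.1 is a continuous counterpart of the rectangle inequalities of Razborov [19], which were applied to LP relaxations in [3]. The estimate (4.4) is a form of the classical smoothing property of projections [17]. The construction in section 6 was suggested by the theorem of Fefferman and Phong [8] on nonnegative functions with four bounded derivatives. The main new steps are the telescoping argument of Theorem 4.2, the rank reduction of Lemma 5.2, and Lemmas 6.1 and 7.3.

Section 2 fixes definitions and section 3 states the results. Section 4 develops two tools common to the lower bounds. Sections 5, 6, and 7 prove the three main theorems. Section 8 treats the positive semidefinite cone and branching.

## 2. Preliminaries.

**2.1. Formulations.** We write $\mathcal S^r_+$ for the cone of $r\times r$ positive semidefinite matrices and $A\bullet B=\operatorname{tr}(AB)$. A *formulation* of a set $C\subseteq R^N$ is a representation

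$$C=\{\pi(w): w\in\mathcal W,\ L_i(w)\in D_i\ (i=1,\dots,I)\},$$

where $\mathcal W$ is a finite-dimensional affine space, $\pi$ and the $L_i$ are affine maps, and the $D_i$ are convex sets. The $i$th constraint

- has *arity* $k$ if $D_i\subseteq R^k$;
- is an *LMI of order* $r$ if $D_i=\mathcal S^r_+$.

No closedness, smoothness, or computability is required of a constraint of arity $k$. A linear inequality is an LMI of order one. Exponential and power cone constraints have arity three. A second-order cone constraint of dimension $t$ splits into at most $t$ constraints of arity at most three.

An *$\epsilon$-relaxation* of $F$ is a formulation of a set satisfying (1.2). All its data may depend on $\epsilon$.

**2.2. Moment sets.** For a compact set $X\subset R^n$ with nonempty interior, let

$$F_d(X)=\{(v^\alpha)_{1\le|\alpha|\le d}: v\in X\}.$$

Each monomial of degree at least two is a product of two lower ones. Hence, if $X$ is a box or a ball, $F_d(X)$ is a set of dimension $n$ described by finitely many quadratic inequalities. Since $F_d(X)$ is bounded and is not a point, each of its $\epsilon$-relaxations has at least one constraint.

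**2.3. Kernels and their profiles.** The lower bounds use the following notation. Let $s\in\{1,4\}$ and $m=n-s\ge1$. Put

$$\mathcal U=([0,1]^s)^{m+1},\qquad \mathcal V=[0,1]^m\times[-1,m+2]^s.$$

For $u=(g_0,G)\in\mathcal U$, where $G=(g_1,\dots,g_m)$, and $v=(x,y)\in\mathcal V$, define

$$z(u,v)=y-g_0-\sum_{i=1}^m x_ig_i\in R^s.$$

A *kernel* is a bounded measurable function on $\mathcal U\times\mathcal V$. It has *rank* at most $t$ if it equals $a(u)^Tb(v)$ for bounded measurable $a,b$ with values in $R^t$. Functions on $\mathcal U$ and $\mathcal V$ are extended by zero to all $g_0,y\in R^s$. We write $|U|$ for Lebesgue measure.

We use two parameters $\kappa,\delta\in(0,1/4)$ and set

$$\theta=\kappa\delta,\qquad \Gamma=\delta^{(n-3s-2)/4},\qquad \Lambda=\log(1/\delta),\qquad q=4-\frac1n,\qquad p=\frac q{q-1}.$$

Thus $4/3<p\le3/2$. The symbol $K$ denotes positive constants that depend only on $n,d,k$ and the underlying set. The symbol $K_\kappa$ denotes constants that may also depend on $\kappa$. Both may change from line to line. Constants in $O(\cdot)$ are of type $K$.

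Let $\psi$ be the uniform probability density on $[-\theta,\theta]^s$ and $\Psi=\psi*\psi$, so that $0\le\Psi\le(2\theta)^{-s}$. The *profile* of a kernel $S$ is

$$H_S(z)=\iint S(u,v)\,\Psi(z(u,v)-z)\,du\,dv .$$

Suppose that $|S(u,v)-M(z(u,v))|\le K\epsilon$ for a polynomial $M$. Integrating first in $y$ gives

$$H_S(z)=(M*\Psi)(z)+O(\epsilon)\qquad(\|z\|\le1/2). \tag{2.1}$$

## 3. Main results.

Throughout, $0<\epsilon<1$. The first theorem covers every kind of convex constraint of small arity.

**THEOREM 3.1.** *Let $X\subset R^n$ be compact with nonempty interior, $d\ge2$, and $k\ge0$. There is a $c_0>0$, independent of $\epsilon$, with the following property. If each of the $I$ constraints of an $\epsilon$-relaxation of $F_d(X)$ has arity at most $k$ or is an LMI of order at most $k+1$, then*

$$I\ge c_0\,\epsilon^{\,7-(n-3k)/2}.$$

The second theorem gives the upper bounds. Its case $k=0$ is the usual grid.

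**THEOREM 3.2.** *Let $F$ be a compact semialgebraic set of dimension $n\ge1$, and let $0\le k\le n$. Then $F$ has an $\epsilon$-relaxation consisting of at most $K\epsilon^{\,k/4-n/2}$ LMIs of order at most $k+1$, where $K$ depends only on $F$.*

The third theorem limits what larger matrices can achieve, even together with constraints of small arity.

**THEOREM 3.3.** *Let $X\subset R^n$ be compact with nonempty interior, $d\ge4$, and $k\ge0$. There is a $c_0>0$, independent of $\epsilon$, with the following property. If an $\epsilon$-relaxation of $F_d(X)$ consists of LMIs of arbitrary orders $r_i$ and of $I_0\ge0$ further constraints of arity at most $k$, then*

$$\sum_i r_i^4+\epsilon^{-2k}I_0\ge c_0\,\epsilon^{\,8-n/4}.$$

The orders $r_i$ may grow as $\epsilon\to0$. Up to a constant factor, $\sum_ir_i^4$ counts the entries in the diagonal blocks of the Hessian of the log-determinant barrier. In this measure, Theorem 3.2 with $k=n$ is optimal among all SDP relaxations of $F_d(X)$, for $d\ge4$ and $X$ a box or a ball, up to the term $8$ in the exponent.

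Theorem 3.1 is trivial for $n\le14$ and Theorem 3.3 for $n\le32$. We exclude these cases in their proofs.

## 4. Fundamental properties of relaxations.

**4.1. Decomposition into kernels.** Each constraint of a relaxation contributes one nonnegative kernel.

**LEMMA 4.1.** *Let $M$ be a nonnegative form on $R^s$ of degree at most $d$, and consider an $\epsilon$-relaxation of $F_d(X)$. There are nonnegative kernels $S_0,\dots,S_I$, whose sum $S$ satisfies $|S(u,v)-M(z(u,v))|\le K\epsilon$, such that*

(i) *$S_0$ depends only on $u$;*

(ii) *$S_i$ has rank at most $k+1$ if constraint $i$ has arity at most $k$;*

(iii) *$S_i=A_i(u)\bullet B_i(v)$ for step functions $A_i,B_i$ with values in $\mathcal S_+^{r_i}$ if constraint $i$ is an LMI of order $r_i$.*

*Proof.* Identify $\mathcal V$ with a box inside $X$ by an invertible affine map. For $u\in\mathcal U$, the polynomial $M(z(u,\cdot))$ is nonnegative on $R^n$, and its coefficients are bounded uniformly in $u$. It therefore defines an affine function $\ell_u$ on $R^N$ that is nonnegative on $F_d(X)$. By (1.2), $\ell_u\circ\pi+K\epsilon\ge0$ on the feasible set $W\subseteq\mathcal W$.

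Replace $\mathcal W$ by the affine hull of $W$. The sets $W_i=L_i^{-1}(D_i)$ now have a common interior point $w^0$. Under this condition, an affine function nonnegative on $\bigcap_i W_i$ is a sum of affine functions $\ell_i$ with $\ell_i\ge0$ on $W_i$ [20, Corollary 16.4.1]. Apply this to $\ell_u\circ\pi+K\epsilon$.

Each $\ell_i$ is bounded below on a fiber of $L_i$. It is therefore constant on the fibers, and so is an affine function of $L_i(w)$.

If constraint $i$ is an LMI, the null space of $L_i(w^0)$ lies in that of every $L_i(w)$, since $w^0$ is interior. On the orthogonal complement the LMI is strictly feasible. SDP duality gives $\ell_i=A_i\bullet L_i+c_i$ with $A_i\succeq0$ and $c_i\ge0$. We collect the constants $c_i$ in $S_0$.

Partition $\mathcal U$ and $\mathcal V$ into finitely many boxes of diameter at most $\epsilon$, and choose a representative of each. For each representative $u$, choose a decomposition as above. For each representative $v$, choose $w(v)\in W$ that projects to the monomial vector of $v$. Evaluate the terms at $w(v)$ and extend them as step functions. The extension adds an error $O(\epsilon)$. □

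If $S$ is written as any sum of nonnegative kernels $T_j$, then

$$\sum_j\|T_j\|_1=\|S\|_1\le K,\qquad \sum_j\|T_j\|_p^p\le\|S\|_p^p\le K. \tag{4.1}$$

**4.2. Reduction to functions of $s$ variables.** Let $P,Q:R^s\to\mathcal S^r_+$ be bounded, measurable, and compactly supported. We use the Frobenius norm, the corresponding $L^2$ norm $\|P\|$, and the unitary Fourier transform. Define

$$(P\star Q)(z)=\int P(\tau)\bullet Q(\tau+z)\,d\tau,\qquad \|P\|_*^2=\int\min\{1,(\delta\|\xi\|)^m\}\,\|\hat P(\xi)\|^2d\xi .$$

The norm $\|P\|_*$ measures oscillation at scale $\delta$. The next theorem turns an inequality for functions of $s$ variables into one for profiles, with an error that decreases rapidly as $n$ grows.

**THEOREM 4.2.** *Let $\mu$ be a signed measure on $R^s$ of total variation at most $K$, and let $\nu$ be a finite nonnegative measure. Fix $r$, and assume that all $P,Q$ as above satisfy*

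$$\Big|\int P\star Q\,d\mu\Big|\le\int P\star Q\,d\nu+K_\kappa\big(\|P\|_*\|Q\|+\|P\|\,\|Q\|_*\big). \tag{4.2}$$

*Then every kernel $S=A(u)\bullet B(v)$, with bounded measurable $A,B$ valued in $\mathcal S^r_+$, satisfies*

$$\Big|\int H_S\,d\mu\Big|\le m\int H_S\,d\nu+K_\kappa\Gamma\,\|\operatorname{tr}A\|_p\|\operatorname{tr}B\|_p .$$

*The constant does not depend on $r$.*

*Proof.* Put

$$h_{A,B}(z)=\int A(g_0,G)\bullet B\Big(x,\,g_0+\sum_i x_ig_i+z\Big)\,dg_0\,dG\,dx .$$

Then $H_S=h_{A*\psi,\,B*\psi}$, where the convolutions act in $g_0$ and $y$.

*Step 1: normalization.* Let $\phi(G)=\|(A*\psi)(\cdot,G)\|$. Young's inequality and $1/p-1/2\le1/4$ give

$$\|\phi\|_p\le K_\kappa\delta^{-s/4}\|\operatorname{tr}A\|_p .$$

The sets $U_l=\{G:2^{l-1}<\phi(G)\le2^l\}$, for integers $l$, satisfy $|U_l|\le\min\{1,(2^{1-l}\|\phi\|_p)^p\}$. Since $3p/4>1$,

$$\sum_l2^l|U_l|^{3/4}\le K\|\phi\|_p .$$

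Decompose $B*\psi$ in the same way according to $x$. We have $\Gamma=\delta^{(m-2)/4-s/2}$, and $h$ is bilinear. It therefore suffices to prove

$$\Big|\int h_{A,B}\,d\mu\Big|\le m\int h_{A,B}\,d\nu+K_\kappa\delta^{(m-2)/4}(|U||V|)^{3/4} \tag{4.3}$$

for bounded, compactly supported, positive semidefinite $A,B$ with $\|A(\cdot,G)\|\le1_U(G)$ and $\|B(x,\cdot)\|\le1_V(x)$.

In this situation $0\le h_{A,B}\le|U||V|$, which proves (4.3) when $|U||V|\le\delta^m$. Assume from now on that $|U||V|>\delta^m$.

*Step 2: partial averages.* Let $E$ denote expectation over uniform $(G,x)$. For $1\le j\le m$, define

$$P_j(\tau)=\int A\Big(\tau-\sum_{i\le j}x_ig_i,\,G\Big)dg_1\cdots dg_{j-1},$$

$$Q_j(\tau)=\int B\Big(x,\,\tau+\sum_{i>j}x_ig_i\Big)dx_{j+1}\cdots dx_m .$$

Substitute $g_0=\tau-\sum_{i\le j}x_ig_i$ in the definition of $h_{A,B}$. The first factor does not involve $x_{j+1},\dots,x_m$, and the second does not involve $g_1,\dots,g_{j-1}$. Hence $P_j\star Q_j$ is the conditional expectation of the $g_0$-integral, given $x_1,\dots,x_j,g_j,\dots,g_m$.

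We claim that

$$E\|P_j\|_*^2\le K\delta^{j-1}|U|,\qquad E\|Q_j\|_*^2\le K\delta^{m-j}|V|. \tag{4.4}$$

Consider the operator from $L^2([0,1]^s)$ to $L^2([0,1])$ given by

$$(T_\xi f)(t)=\int f(g)\exp(-\mathrm i\,t\,\xi^Tg)\,dg .$$

Its squared norm is at most $2\pi/\|\xi\|_\infty$. To see this, use Plancherel's identity in a coordinate where $\xi$ is largest in modulus, and Minkowski's inequality in the others.

Up to a factor of modulus one, $\hat P_j(\xi)$ results from applying $T_\xi$ to $\hat A(\xi,G)$ in each of $g_1,\dots,g_{j-1}$. Likewise, $\hat Q_j(\xi)$ results from applying the adjoint to $\hat B(x,\xi)$ in each of $x_{j+1},\dots,x_m$. Now (4.4) follows from

$$\min\{1,(\delta\|\xi\|)^m\}\,\|\xi\|^{-t}\le\delta^t\qquad(0\le t\le m).$$

*Step 3: telescoping.* For $0\le t\le m$, put

$$\alpha_t=\int1_U\,dg_1\cdots dg_t,\qquad \beta_t=\int1_V\,dx_{t+1}\cdots dx_m .$$

Then $\|P_j\|\le\alpha_{j-1}$, $\|Q_j\|\le\beta_j$, and $E\alpha_t\beta_t=|U||V|$.

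Let $\omega=\delta^{m/2}(|V|/|U|)^{1/2}$, and let $\chi_t$ be the indicator of the event $\delta^t\beta_t\le\omega\alpha_t$. The assumption $|U||V|>\delta^m$ gives $\chi_0=0$ and $\chi_m=1$. Moreover,

$$E\beta_t^2\chi_t\le\omega\delta^{-t}|U||V|,\qquad E\alpha_t^2(1-\chi_t)\le\omega^{-1}\delta^t|U||V|. \tag{4.5}$$

The difference $\chi_j-\chi_{j-1}$ depends only on $x_1,\dots,x_j,g_j,\dots,g_m$. Therefore

$$h_{A,B}=\sum_{j=1}^mE\big[(\chi_j-\chi_{j-1})\,P_j\star Q_j\big].$$

Apply (4.2) inside each expectation. The terms containing $\nu$ sum to at most $m\int h_{A,B}\,d\nu$. It remains to bound the two error terms.

For the first, use $|\chi_j-\chi_{j-1}|\le\chi_j+\chi_{j-1}$. The variable $x_j$ only translates $P_j$, so neither $\|P_j\|_*$ nor $\chi_{j-1}$ depends on it. By (4.4), (4.5), and the Cauchy–Schwarz inequality,

$$\begin{aligned}E\|P_j\|_*\beta_j(\chi_j+\chi_{j-1})&=E\|P_j\|_*(\beta_j\chi_j+\beta_{j-1}\chi_{j-1})\\&\le K(\delta^{j-1}|U|)^{1/2}(\omega\delta^{-j}|U||V|)^{1/2}.\end{aligned}$$

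For the second, use $|\chi_j-\chi_{j-1}|\le2-\chi_j-\chi_{j-1}$. Neither $\|Q_j\|_*$ nor $\chi_j$ depends on $g_j$, so

$$\begin{aligned}E\|Q_j\|_*\alpha_{j-1}(2-\chi_j-\chi_{j-1})&=E\|Q_j\|_*\big(\alpha_j(1-\chi_j)+\alpha_{j-1}(1-\chi_{j-1})\big)\\&\le K(\delta^{m-j}|V|)^{1/2}(\omega^{-1}\delta^{j-1}|U||V|)^{1/2}.\end{aligned}$$

Both bounds equal $K\delta^{(m-2)/4}(|U||V|)^{3/4}$. This proves (4.3). □

## 5. Proof of Theorem 3.1.

We show that the profile of a nonnegative kernel of low rank cannot be much larger at distance $\delta$ from the origin than at the origin, apart from a small error. Lemma 5.1 treats product sets, Lemma 5.2 normalized kernels, and Lemma 5.3 the general case. In this section, $e\in R^s$ is a fixed vector, on which constants may depend.

**5.1. Product sets.**

**LEMMA 5.1.** *Let $U\subseteq\mathcal U$ and $V\subseteq\mathcal V$ be measurable, and let $S=1_{U\times V}$. Then*

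$$H_S(\delta e)\le K_0H_S(0)+K_\kappa\Gamma(|U||V|)^{1/p},$$

*where $K_0$ depends only on $m$.*

*Proof.* For $a=(a_0,\dots,a_{2m-1})$, let $\Delta^ma$ be the vector of its $m$th differences, and write $|\cdot|$ for the maximum norm. A polynomial of degree less than $m$ with $m$ zeros vanishes. By equivalence of norms, there is a $K_1$ such that

$$|a|\le K_1\Big(\max_{l\in J}|a_l|+|\Delta^ma|\Big)$$

for every set $J$ of $m$ indices.

Let $a,b\ge0$. If some index satisfies both $a_l>|a|/(2K_1)$ and $b_l>|b|/(2K_1)$, then $|a||b|\le4K_1^2a_lb_l$. Otherwise one of these inequalities fails at $m$ indices, so $|a|\le2K_1|\Delta^ma|$ or $|b|\le2K_1|\Delta^mb|$. In all cases,

$$a_0b_1\le K\Big(\sum_la_lb_l+|\Delta^ma||b|+|a||\Delta^mb|\Big).$$

For scalar $P,Q\ge0$, take $a_l=P(\tau+l\delta e)$ and $b_l=Q(\tau+l\delta e)$, and integrate over $\tau$. By Plancherel's identity, an $m$th difference of $P$ with step $\delta e$ has $L^2$ norm at most $K\|P\|_*$. Thus (4.2) holds for $r=1$, with $\mu$ the unit mass at $\delta e$ and $\nu$ a multiple, depending only on $m$, of the unit mass at $0$. Apply Theorem 4.2 to $A=1_U$ and $B=1_V$. □

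**5.2. Lowering the rank.**

**LEMMA 5.2.** *Let $\gamma\in\{1,2\}$ and $0<\eta\le1$. Let $f=a(u)^Tb(v)$, where $a,b$ take values in $R^{k+1}$, $\|a\|\le1_U$, and $\|b\|\le1_V$. Then $S=|f|^\gamma$ satisfies*

$$H_S(\delta e)\le KH_S(0)+K\eta|U||V|+K_\kappa\Gamma(\eta\delta^s)^{-k/q}(|U||V|)^{1/p}.$$

*Proof.* We use induction on $k$. The argument also covers $k=0$.

We may assume $|U|>0$ and $\|a\|>1/2$ on $U$. Indeed, the general case follows by applying this case to $2^la$ on $\{2^{-l-1}<\|a\|\le2^{-l}\}$, multiplying by $2^{-l\gamma}$, and summing over $l\ge0$.

Define

$$d_0(v)=\int_U\Psi(z(u,v))\,du,\qquad d_1(v)=\int_U\Psi(z(u,v)-\delta e)\,du .$$

Partition $V$ into

$$V'=\{v\in V:d_1>2K_0d_0\},\qquad V''=\{v\in V\setminus V':d_0<\eta|U|\},$$

and the remainder $V^*$. Lemma 5.1 gives

$$\int_{V'}d_1\le\frac12\int_{V'}d_1+K_\kappa\Gamma(|U||V|)^{1/p}.$$

Also $\int_{V''}d_1\le2K_0\eta|U||V|$. Since $S\le1$, the contributions of $V'$ and $V''$ to $H_S(\delta e)$ are within the stated bound.

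To treat $V^*$, draw $(u_1,t_1),(u_2,t_2),\dots$ independently and uniformly from $U\times[0,1]$. For $v\in V^*$, let $i(v)$ be the first index with

$$t_i\le(2\theta)^s\Psi(z(u_i,v)).$$

Each trial succeeds with probability $(2\theta)^sd_0(v)/|U|$, which is at least $\pi_0=\eta\theta^s$. Hence $E\,i(v)\le1/\pi_0$, where $E$ now refers to these draws.

The point $u_{i(v)}$ has density $\Psi(z(u,v))/d_0(v)$ on $U$. Therefore $\varrho(v)=|f(u_{i(v)},v)|$ satisfies

$$E\int_{V^*}\varrho^\gamma d_0\le H_S(0). \tag{5.1}$$

Put $V_i=\{v\in V^*:i(v)=i\}$. Since $q/p=q-1\ge2$, Hölder's inequality gives

$$\begin{aligned}E\sum_i|V_i|^{1/p}&\le\Big(E\sum_i(1+i\pi_0)|V_i|\Big)^{1/p}\Big(\sum_{i\ge1}(1+i\pi_0)^{-q/p}\Big)^{1/q}\\&\le(2|V|)^{1/p}\pi_0^{-1/q}.\end{aligned} \tag{5.2}$$

Let $\Pi_i$ be the orthogonal projection onto $a(u_i)^\perp$. On $U\times V_i$, define $f'=(\Pi_ia(u))^T(\Pi_ib(v))$, and put $f'=0$ elsewhere. Let $S'=|f'|^\gamma$. Because $\|a(u_i)\|>1/2$, we have $|f-f'|\le2\varrho(v)$ on $U\times V^*$. On this set, consequently,

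$$S\le2S'+8\varrho^\gamma,\qquad S'\le2S+8\varrho^\gamma .$$

Using $d_1\le2K_0d_0$ on $V^*$, we obtain

$$H_{S1_{V^*}}(\delta e)\le2H_{S'}(\delta e)+16K_0\int_{V^*}\varrho^\gamma d_0,\qquad H_{S'}(0)\le2H_S(0)+8\int_{V^*}\varrho^\gamma d_0 .$$

If $k=0$, then $S'=0$, and (5.1) finishes the proof. If $k\ge1$, the induction hypothesis applies on each $U\times V_i$. Summing over $i$ gives

$$H_{S'}(\delta e)\le KH_{S'}(0)+K\eta|U||V|+K_\kappa\Gamma(\eta\delta^s)^{-(k-1)/q}|U|^{1/p}\sum_i|V_i|^{1/p}.$$

Combine the last three inequalities, take expectations, and use (5.1) and (5.2). □

**5.3. Removing the normalization.**

**LEMMA 5.3.** *Let $f$ be a kernel of rank at most $k+1$, $\gamma\in\{1,2\}$, and $0<\eta\le1$. Then $S=|f|^\gamma$ satisfies*

$$H_S(\delta e)\le KH_S(0)+K_\kappa\Lambda^2\Big(\eta\|S\|_1+\Gamma(\eta\delta^s)^{-k/q}\|S\|_p\Big).$$

*Proof.* Let $\tilde U\subseteq\mathcal U$ have positive measure. The functions $f(\cdot,v)$ span a space of dimension at most $k+1$ in $L^\gamma(\tilde U,du/|\tilde U|)$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. In that basis $f=a^Tb$, where the mean of $\|a\|^\gamma$ over $\tilde U$ is at most $K$, and

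$$\|b(v)\|^\gamma\le\frac K{|\tilde U|}\int_{\tilde U}S(u,v)\,du .$$

By Markov's inequality, $\|a\|^\gamma\le K$ on a subset $U$ with at least half the measure of $\tilde U$. Similarly, each $\tilde V\subseteq\mathcal V$ of positive measure has a subset $V$, of at least half its measure, on which $\|b\|^\gamma\le K\sigma$. Here $\sigma$ is the mean of $S$ over $\tilde U\times\tilde V$. By Hölder's inequality,

$$\sigma|U||V|\le\|S\|_1,\qquad \sigma(|U||V|)^{1/p}\le\|S\|_p. \tag{5.3}$$

Start with $\tilde U=\mathcal U$ and remove such sets $U$ successively, up to $l$ times. For each $U$, start with $\tilde V=\mathcal V$ and remove sets $V$ in the same way. We obtain at most $l^2$ disjoint product sets, whose complement has measure at most $K2^{-l}$.

The complement contributes at most $K\theta^{-s}2^{-l/q}\|S\|_p$ to $H_S(\delta e)$. This is at most $\Gamma\|S\|_p$ for a suitable $l\le K_\kappa\Lambda$. On each product set, rescale $a,b$ and apply Lemma 5.2. Summing and using (5.3) proves the claim. □

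**5.4. Completion of the proof.** Take $s=1$, $e=1$, and $M(z)=z^2$. Choose $\delta$ so that $\theta=\kappa\delta=\epsilon^{1/2}$, and let $S$ be given by Lemma 4.1.

If $a_j$ and $b_l$ are the columns of $A^{1/2}$ and $B^{1/2}$, then $A\bullet B=\sum_{j,l}(a_j^Tb_l)^2$. Thus $S$ is a sum of at most $(k+1)^2I+1$ kernels of the form in Lemma 5.3. Sum that lemma over them with $\eta=\delta^2/\Lambda^3$. By (4.1) and Hölder's inequality,

$$H_S(\delta)\le KH_S(0)+K_\kappa\delta^2/\Lambda+K_\kappa\Lambda^2\Gamma(\delta/\Lambda)^{-3k/q}I^{1/q}.$$

By (2.1), $H_S(z)=z^2+O(\kappa^2\delta^2)$ for $|z|\le1/2$. Fix $\kappa$ so small that $H_S(\delta)-KH_S(0)\ge\delta^2/2$. Since $\Gamma=\delta^{(n-5)/4}$, we obtain, for small $\epsilon$,

$$I\ge K_\kappa^{-1}\Lambda^{-2q-3k}\,\delta^{\,3k-q(n-13)/4}.$$

We have $q(n-13)/4>n-13-1/4$. Hence $I\ge K_\kappa^{-1}\delta^{-(n-3k-14)}$, which is the required bound. For $\epsilon$ bounded away from zero, use $I\ge1$ and decrease $c_0$. □

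## 6. Proof of Theorem 3.2.

**6.1. A cone of matrices for cubic polynomials.** For $k\ge1$, let $\mathcal Y$ be the cone of linear functionals $Y$ on polynomials of degree at most three in $t\in R^k$ such that

$$Y\big((1\pm t_j)\ell^2\big)\ge0\qquad(j=1,\dots,k,\ \ \ell\text{ affine}). \tag{6.1}$$

These are $2k$ LMIs of order $k+1$, the localizing matrices [14] of the cube. They force nonnegativity on all cubics that are nonnegative on a fixed larger region.

**LEMMA 6.1.** *There is a radius $R_0$, depending only on $k$, such that $Y(f)\ge0$ whenever $Y\in\mathcal Y$, $\deg f\le3$, and $f\ge0$ on $\{\|t\|\le R_0\}$.*

*Proof.* By adding a small multiple of evaluation at $0$ and rescaling, we may assume $Y(1)=1$. From (6.1), $|Y(t_j\ell^2)|\le Y(\ell^2)$. Also $Y(t_j^2)\le1$, because

$$2(1-t_j^2)=(1+t_j)(1-t_j)^2+(1-t_j)(1+t_j)^2 .$$

In particular, $|Y(t_j)|\le1$.

Choose orthonormal coordinates $\tau$ centered at $Y(t)$ in which $Y(\tau_i\tau_j)=0$ for $i\ne j$. Write $Y(\tau_i^2)=\sigma_i^2$ with $\sigma_1\ge\dots\ge\sigma_k\ge0$. Then $\sum_i\sigma_i^2\le k$ and $|Y(\tau_i\ell^2)|\le2\sqrt k\,Y(\ell^2)$. Polarization gives

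$$|Y(\tau_i\tau_j\tau_l)|\le2\sqrt k\,\sigma_j\sigma_l. \tag{6.2}$$

Put $R_1=R_0-\sqrt k$ and assume $R_1\ge2k$. Then $f\ge0$ for $\|\tau\|\le R_1$. Let $f_0$, $f_{ii}$, and $f_{ijl}$ be the coefficients of $1$, $\tau_i^2$, and $\tau_i\tau_j\tau_l$ in $f$, where $i\le j\le l$. We have

$$Y(f)=J+\sum_{i\le j\le l}f_{ijl}\,Y(\tau_i\tau_j\tau_l),\qquad J=f_0+\sum_if_{ii}\sigma_i^2 .$$

Evaluating $f$ at the points $\pm R_1$ on the $i$th axis gives $f_{ii}\ge-f_0/R_1^2$. Thus every partial sum of $\sum_i f_{ii}\sigma_i^2$ is at least $-f_0/2$. It follows that

$$0\le f_0\le2J,\qquad \sum_{l\ge i}f_{ll}\sigma_l^2\le J .$$

Fix $i$ with $\sigma_i>0$, and put $\lambda=R_1/(\sqrt k\,\sigma_i)\ge1$. Substitute $\tau_l=0$ for $l<i$ and $\tau_l=\lambda\sigma_l\xi_l$ for $l\ge i$. The resulting cubic is nonnegative on the cube $|\xi_l|\le1$. Its mean there is

$$f_0+\frac{\lambda^2}3\sum_{l\ge i}f_{ll}\sigma_l^2\le3\lambda^2J .$$

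By equivalence of norms, all its coefficients have modulus at most $K\lambda^2J$. Hence $|f_{ijl}|\lambda^3\sigma_i\sigma_j\sigma_l\le K\lambda^2J$, that is,

$$|f_{ijl}|\sigma_j\sigma_l\le KJ/R_1 .$$

This also holds when $\sigma_i=0$. By (6.2), $Y(f)\ge J(1-K/R_1)$, which is nonnegative for large $R_0$. □

For $k=0$, let $\mathcal Y$ be defined by $Y(1)\ge0$.

**6.2. The construction.** We use the Yomdin–Gromov parametrization theorem; see [18, Theorem 2.3]. It states that a bounded semialgebraic set of dimension $n$ is a finite union of images of $C^4$ maps on $(0,1)^n$ with bounded derivatives up to order four.

In each of these maps, substitute $(1+(1-\epsilon)\cos\tau_i)/2$ for the $i$th variable. We obtain finitely many maps $g:R^n\to F$ whose derivatives up to order four are bounded independently of $\epsilon$. Every point of $F$ is within $K\epsilon$ of some $g([0,\pi]^n)$.

Take a grid on $[0,\pi]^n$ with mesh about $\epsilon^{1/4}$, and no larger, in the first $k$ coordinates, and about $\epsilon^{1/2}$ in the others. For each $g$ and each grid point $(\tau',\tau'')\in R^k\times R^{n-k}$, form the cubic Taylor polynomial at $0$ of

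$$t\mapsto g(\tau'+\epsilon^{1/4}t,\tau'').$$

Denote these vector polynomials by $T_j$. There are at most $K\epsilon^{k/4-n/2}$ of them, and their errors are at most $K\epsilon$ for $\|t\|\le R_0$. Define

$$C=\Big\{\sum_jY_j(T_j)+\zeta:\ Y_j\in\mathcal Y,\ \sum_jY_j(1)=1,\ \|\zeta\|_\infty\le K_1\epsilon\Big\}.$$

Multilinear interpolation in the last $n-k$ coordinates has nonnegative weights and error $O(\epsilon)$. Evaluations at points of $[-1,1]^k$ belong to $\mathcal Y$. Thus $F\subseteq C$ for a sufficiently large constant $K_1$.

Conversely, let $c$ be a unit vector and $\zeta^*=\max_{x\in F}c^Tx$. The cubic $\zeta^*+K\epsilon-c^TT_j$ is nonnegative for $\|t\|\le R_0$. By Lemma 6.1,

$$c^TY_j(T_j)\le(\zeta^*+K\epsilon)Y_j(1).$$

Summing over $j$ shows that $C\subseteq\text{c.hull}(F)+K\epsilon\mathbb B$. Dividing $\epsilon$ by a constant finishes the proof. □

## 7. Proof of Theorem 3.3.

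Here $s=4$. We construct measures $\mu,\nu$ for which (4.2) holds for every matrix order.

**7.1. A quartic form.** We use the form studied by Lax and Lax [15]:

$$M(z)=\sum_{i=1}^5\prod_{j\ne i}(z_i-z_j),\qquad z\in R^4,\quad z_5=0 .$$

It is nonnegative. Indeed, arrange the five numbers in decreasing order. The sum of the first two terms, the third term, and the sum of the last two terms are then each nonnegative.

Let $Z$ be the zero set of $M$ and $e=(1,0,0,0)^T$. Note that $M(e)=1$.

**LEMMA 7.1.** *There are finitely many points $t_j\in Z\cup(e+Z)$ and real numbers $\lambda_j$ such that $\sum_j\lambda_jf(t_j)=0$ whenever $\deg f\le3$, and*

$$\sum_j\lambda_jM(t_j)=\sum_j\lambda_jM(t_j-e)=1 .$$

*Proof.* The cone $Z$ contains all 0-1 vectors with two or three ones. Suppose a quadratic form vanishes at these vectors. Comparing each triple with its three pairs shows that any three diagonal coefficients sum to zero. Hence the diagonal coefficients vanish, and then so do the others.

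If a polynomial vanishes on $Z$, so does each of its homogeneous parts. By the preceding paragraph, applied also to the square of the linear part, its parts of degree at most two are zero.

Now let $\deg f\le4$ and $f=0$ on $Z\cup(e+Z)$. Then $\tau\mapsto f(\tau e)$ has triple zeros at $0$ and $1$, so it vanishes identically. In particular, the quartic part $f_4$ satisfies $f_4(e)=0$.

By linear algebra, the functional $f\mapsto f_4(e)$ on polynomials of degree at most four is a finite combination of evaluations on $Z\cup(e+Z)$. This combination has the stated properties. □

**7.2. Two facts about positive semidefinite matrices.** The first is an $L^p$ version of the rescaling of factorizations in [4].

**LEMMA 7.2.** *Let $S=A(u)\bullet B(v)$ for step functions $A,B$ with values in $\mathcal S_+^r$. Then $S$ has a factorization of the same kind with*

$$\|\operatorname{tr}A\|_p\|\operatorname{tr}B\|_p\le r\|S\|_p .$$

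*Proof.* Assume $S\ne0$. Compress both factors to the range of $\int B$, and then to the range of $\int A$. This preserves $S$ and makes both integrals positive definite. The function

$$\int(T\bullet A)^p+\int(T^{-1}\bullet B)^p$$

therefore attains its minimum over $T\succ0$. Replacing $A,B$ by $T^{1/2}AT^{1/2}$ and $T^{-1/2}BT^{-1/2}$, we may assume the minimizer is the identity. The optimality condition is

$$D\equiv\int(\operatorname{tr}A)^{p-1}A=\int(\operatorname{tr}B)^{p-1}B .$$

Thus $\|\operatorname{tr}A\|_p$ and $\|\operatorname{tr}B\|_p$ have a common value $\alpha$, with $\alpha^p=\operatorname{tr}D$. By Hölder's inequality,

$$\alpha^{2p}\le r\,D\bullet D=r\iint S\,(\operatorname{tr}A\operatorname{tr}B)^{p-1}\le r\|S\|_p\,\alpha^{2p-2}.$$

Hence $\alpha^2\le r\|S\|_p$. □

**LEMMA 7.3.** *Let $A,A',B_j\succeq0$, and suppose that $\pm(A-A')\preceq D_1$ and $\pm\sum_j\lambda_jB_j\preceq D_2$. Then*

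$$\Big|\sum_j\lambda_j(A+A')\bullet B_j\Big|\le D_1\bullet D_2+2\sum_j|\lambda_j|\sqrt{(A\bullet B_j)(A'\bullet B_j)} .$$

*Proof.* By continuity we may assume $D_1\succ0$. Apply a congruence to $A,A',D_1$ and the inverse congruence to $B_j,D_2$, so that $D_1=\mathrm{Id}$. Then

$$A\preceq A'+\mathrm{Id}\preceq(A'^{1/2}+\mathrm{Id})^2 .$$

The matrix square root is monotone, so $A^{1/2}\preceq A'^{1/2}+\mathrm{Id}$. The same holds with $A$ and $A'$ exchanged. Therefore $D=(A^{1/2}-A'^{1/2})^2$ satisfies $0\preceq D\preceq D_1$.

Now

$$(A+A')\bullet B_j=D\bullet B_j+2\operatorname{tr}(A^{1/2}B_jA'^{1/2}).$$

We have $|D\bullet\sum_j\lambda_jB_j|\le D\bullet D_2\le D_1\bullet D_2$. The Cauchy–Schwarz inequality bounds the remaining terms. □

**7.3. Verification of (4.2).** Write $[z]$ for the unit mass at $z$. Of the two points $t_j$ and $t_j-e$, let $t_j^0$ be one that lies in $Z$, and let $t_j^1$ be the other. Put $\rho=\delta/\kappa$, and let $\zeta$ be the uniform probability density on the ball of radius $2\rho$. Define

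$$\mu=\sum_j\lambda_j\big([\delta t_j^0]+[\delta t_j^1]\big),$$

$$\nu=\sum_j|\lambda_j|\big(\kappa^{-1}[\delta t_j^0]+\kappa[\delta t_j^1]\big)+K\kappa^5(\zeta*\zeta)\,dz .$$

**LEMMA 7.4.** *For a suitable $K$ and all sufficiently small $\kappa$, these measures satisfy (4.2), with a constant independent of $r$.*

*Proof.* Assume $\kappa\|t_j\|\le1$ for all $j$. Fix a smooth real function $\varphi$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Put $\varphi_\rho=\rho^{-4}\varphi(\cdot/\rho)$ and $P^\sharp=P-P*\varphi_\rho$. By Plancherel's identity, $\|P^\sharp\|\le K_\kappa\|P\|_*$. Define $Q^\sharp$ likewise.

Taylor's formula and Lemma 7.1 give the pointwise bounds

$$|\varphi_\rho-\varphi_\rho(\cdot+\delta e)|\le K\kappa\,\zeta,\qquad \Big|\sum_j\lambda_j\varphi_\rho(\cdot+\delta t_j)\Big|\le K\kappa^4\zeta .$$

Since $P,Q\succeq0$, Lemma 7.3 applies to $A=P(\tau)$, $A'=P(\tau+\delta e)$, and $B_j=Q(\tau+\delta t_j)$, with

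$$D_1=K\kappa(P*\zeta)(\tau)+|P^\sharp(\tau)|+|P^\sharp(\tau+\delta e)|,$$

$$D_2=K\kappa^4(Q*\zeta)(\tau)+\sum_j|\lambda_j|\,|Q^\sharp(\tau+\delta t_j)| .$$

Here $|\cdot|$ denotes the matrix absolute value, which preserves the Frobenius norm.

Bound each square root by $2\sqrt{ab}\le\kappa^{-1}a+\kappa b$, where $a$ is the factor corresponding to $t_j^0$. Then integrate over $\tau$. The square roots yield the point masses in $\nu$. The product of the first terms of $D_1$ and $D_2$ yields the density in $\nu$. All other products contribute at most $K_\kappa(\|P\|_*\|Q\|+\|P\|\,\|Q\|_*)$, since $\|Q\|_*\le\|Q\|$. □

**7.4. Completion of the proof.** Choose $\delta$ so that $\theta=\kappa\delta=\epsilon^{1/4}$, and apply Lemma 4.1 to $M$. Since $\Psi$ is even, (2.1) gives

$$H_S(z)=M(z)+O(\theta^2\|z\|^2+\theta^4).$$

For small $\epsilon$, this holds on the supports of $\mu$ and $\nu$. By Lemma 7.1 and $M(t_j^0)=0$,

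$$\int H_S\,d\mu=(2+O(\kappa^2))\delta^4,\qquad \int H_S\,d\nu=O(\kappa\delta^4),\qquad H_S(0)=O(\kappa^4\delta^4). \tag{7.1}$$

For each kernel arising from an LMI, Theorem 4.2 and Lemmas 7.2 and 7.4 give

$$\Big|\int H_{S_i}\,d\mu\Big|\le m\int H_{S_i}\,d\nu+K_\kappa\Gamma r_i\|S_i\|_p .$$

The same holds for $S_0$, with order one. For each constraint of arity at most $k$, apply Lemma 5.3 at every point of the support of $\mu$, with $\eta=\delta^4/\Lambda^3$. Summing, and using (4.1) and Hölder's inequality, we obtain

$$\begin{aligned}\int H_S\,d\mu\le{}&m\int H_S\,d\nu+KH_S(0)+K_\kappa\delta^4/\Lambda\\&+K_\kappa\Gamma\Big[\Big(1+\sum_ir_i^q\Big)^{1/q}+\Lambda^{2+3k/q}(\delta^{-8k}I_0)^{1/q}\Big].\end{aligned}$$

Fix $\kappa$ sufficiently small. By (7.1), the second line is at least $\delta^4$ for small $\epsilon$. Here $\Gamma=\delta^{(n-14)/4}$ and $q(n-30)/4>n-30-1/4$. Absorbing the powers of $\Lambda$, we conclude that

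$$1+\sum_ir_i^4+\delta^{-8k}I_0\ge K_\kappa^{-1}\delta^{-(n-32)} .$$

There is at least one constraint, so the term $1$ can be absorbed, as can values of $\epsilon$ bounded away from zero. Substituting $\delta=\epsilon^{1/4}/\kappa$ proves the theorem. □

## 8. Further discussions.

**8.1. Replacing one LMI by small constraints.** Theorem 3.1 does not depend on the difficulty of optimizing over $F$. The same bound holds for a set described by a single LMI.

**COROLLARY 8.1.** *The conclusion of Theorem 3.1 holds with $F_d(X)$ replaced by $\{Y\in\mathcal S_+^{n+1}:\operatorname{tr}Y=1\}$.*

*Proof.* For $s=1$, write $z(u,v)=a_u^T\bar v$ with $\bar v=(1,v^T)^T$. In the proof of Lemma 4.1, use the points $\bar v\bar v^T/\|\bar v\|^2$ and the linear functions $a_u^TYa_u$. Multiply every resulting kernel by $\|\bar v\|^2$, evaluated at the representatives. This preserves (i)–(iii) and gives the conclusion of that lemma for $M(z)=z^2$. Section 5.4 then applies unchanged. □

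In particular, no finite list of convex cones, used repeatedly, gives $\epsilon$-relaxations of size $\epsilon^{-o(1)}$ for these sets in every dimension.

**8.2. Branching.** Suppose that $F$ is covered by finitely many nonempty convex subsets of c.hull$(F)+\epsilon\mathbb B$, each with its own formulation. Introduce a nonnegative weight for each subset, with the weights summing to one, and homogenize its constraints. For a constraint of arity $k$, this means using the convex cone generated by $\{1\}\times D_i$.

Since the subsets are bounded, those with weight zero contribute nothing. We therefore obtain a formulation of the convex hull of their union. It has one additional linear inequality per subset, the same LMI orders, and arities increased by one. Theorems 3.1 and 3.3 consequently apply, with $k+1$ in place of $k$, to the total size of any such branching scheme.

## 9. Concluding remarks.

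When work is measured by the number of constraints, the worst-case rate of convex relaxation is governed by the dimension $n$ of $F$. The exponent is $n/2-O(1)$ for convex constraints of any fixed arity. It is $n/4-O(1)$ for LMIs of any order $r\ge n+1$ that stays fixed as $\epsilon\to0$.

Three limitations remain. First, for LMIs of order $k+1\le n$, our bounds gain $k/4$ in the exponent but allow a gain of $3k/2$, and we have not closed this gap.

Second, Theorem 3.3 is sharp, up to its additive term, for $\sum_ir_i^4$. We have not shown sharpness for the order of a single LMI. For that order, our bounds are $\Omega(\epsilon^{2-n/16})$ and $O(\epsilon^{-n/4})$.

Third, the lower bounds concern one relaxation that is accurate for all objectives. They do not apply to relaxations localized to one objective, such as those of [13].
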